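# SUMMANDS OF SUBDIFFERENTIALS AND METRIC ENTROPY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a maximal monotone operator $S$ on a real Banach space $E$ a *summand* if $S+T=\partial f$ for some maximal monotone $T$ and some continuous convex $f\colon E\to\mathbb R$. We prove that $S$ is a summand, with $f$ Lipschitz, whenever its range can be covered by $\exp(O(\varepsilon^{-\alpha}))$ balls of radius $\varepsilon$ for some $\alpha<1$. The exponent $1$ is critical: if $K\subset E^*$ is weak\* compact and convex and its covering numbers are not $\exp(O(1/\varepsilon))$, then some maximal monotone operator with range in $K$ is not a summand. Both results follow from an exact criterion in terms of volumes of finite dimensional convex sets. In $\ell_2$, all maximal monotone operators with range in a bounded ellipsoid with semiaxes $a_i$ are summands if and only if $\sum a_i<\infty$. For a bounded box with half-sides $a_i$, the condition is $\sum a_i^{2/3}<\infty$.

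## INTRODUCTION

This paper determines how small the range of a maximal monotone operator has to be in order to guarantee that adding a second monotone operator turns it into a subdifferential. The answer is the same in all Banach spaces, reflexive or not.

Let $E$ be a nonzero real Banach space, and let $B^*$ be the closed unit ball of $E^*$. For $S\colon E\to2^{E^*}$, we denote the domain and range by $D(S)$ and $R(S)$. We call a maximal monotone operator $S$ a *summand* if there exist a maximal monotone operator $T$ and a continuous convex function $f\colon E\to\mathbb R$ such that
$$S+T=\partial f.\tag{0.1}$$

Simons [17] develops the sum theorems for monotone operators and for convex functions side by side. He connects them through a convex function $\chi_S$ on $E$, introduced in [7], which carries information about $D(S)$. Fitzpatrick's function [12] determines a maximal monotone operator completely, but lives on $E\times E^*$. The relation (0.1) asks for a function on $E$ itself that controls $S$: each $Sx$ is a Minkowski summand of $\partial f(x)$, and along every line $S$ increases no faster than $\partial f$. Asplund's decomposition [3] goes in the opposite direction, splitting a subdifferential off $S$. If $S$ is bounded and linear, (0.1) holds with $T$ the restriction of the adjoint to $E$. For nonlinear $S$ there is no evident candidate.

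Throughout, $K$ and $\Omega$ are nonempty weak\* compact convex subsets of $E^*$. A convex function $f\colon E\to\mathbb R$ *has slopes in $\Omega$* if
$$f(x)-f(y)\le\max\langle x-y,\Omega\rangle\qquad(x,y\in E).$$
Equivalently, $f$ is continuous and $R(\partial f)\subset\Omega$. We write $K\prec\Omega$ if every maximal monotone $S$ with $R(S)\subset K$ satisfies (0.1) for some maximal monotone $T$ and some convex $f$ with slopes in $\Omega$. The best Lipschitz constant available for all such $S$ is
$$\lambda(K):=\inf\{L>0: K\prec LB^*\}\in[0,\infty].$$
Lemma 6 shows that $\lambda(K)<\infty$ exactly when every maximal monotone operator with range in $K$ is a summand.

For nonempty $C\subset E^*$, let $H(C,\varepsilon)\in[0,\infty]$ be the logarithm of the least number of closed balls of radius $\varepsilon$ that cover $C$. We shall prove in Theorem 16 that
$$\frac12\sup_{\varepsilon>0}\varepsilon H(K,\varepsilon)\ \le\ \lambda(K)\ \le\ 12\left(\int_0^\infty\sqrt{\frac{H(K,\varepsilon)}{\varepsilon}}\,d\varepsilon\right)^2.\tag{0.2}$$
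Corollary 17 deduces that a maximal monotone $S$ is a summand whenever $H(R(S),\varepsilon)=O(\varepsilon^{-\alpha})$ as $\varepsilon\to0$, for some $\alpha<1$.

Behind (0.2) lies an exact criterion, Theorem 13. For a finite dimensional subspace $F$ of $E$, let $K_F,\Omega_F\subset F^*$ be the sets of restrictions to $F$. Then $K\prec\Omega$ if and only if each $\Omega_F$ contains a compact convex set $A$, with affine hull a translate of that of $K_F$, such that
$$\operatorname{vol}(A+tK_F)\le e^t\operatorname{vol}A\qquad(t\ge0).\tag{0.3}$$
Here volume is taken in the dimension of $K_F$. A second equivalent condition is that no smooth vector field with values in $K_F$ has divergence greater than $1$ throughout $\Omega_F$.

Corollary 18 applies these results to the points at which a monotone operator is multivalued. Theorem 19 computes $\lambda(K)$, up to constants, for diagonal images of $\ell_p$ balls in $\ell_q$ when $p>1$ and $q<\infty$. This includes the ellipsoids and boxes of the abstract. Remark 20 uses it to discuss the sharpness of (0.2).

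Several of our techniques are borrowed. Lemma 9 uses Perron's method. It then passes to the conjugate function, an idea suggested by the convex envelope method of [2] and by Cabré's proof of the isoperimetric inequality [4]. Lemma 10 uses localized plane waves, in the manner of [9]. Lemma 12 uses the minimax theorem, as in [17], and Gromov's way of computing volumes of Minkowski sums [13]. Lemma 15 combines chaining [11] with the volume argument behind the data-rate theorems of control theory [6], [15]. We need no renorming and no existence or regularity theory for elliptic equations.

## DOMINATION BY A CONVEX FUNCTION

We shall use the following consequence of Fan's minimax theorem (see [17], Theorem 14).

**Theorem 1.** *Let $X$ be a nonempty convex subset of a vector space, and $Y$ a nonempty compact convex subset of a topological vector space. If $\varphi\colon X\times Y\to\mathbb R$ is convex on $X$, and concave and upper semicontinuous on $Y$, then $\inf_X\max_Y\varphi=\max_Y\inf_X\varphi$.*

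The next lemma is a known form of the Debrunner–Flor theorem [8].

**Lemma 2.** *Every monotone subset $M$ of $E\times K$ lies in the graph of a maximal monotone operator with domain $E$ and range in $K$. In particular, a maximal monotone operator with bounded range has domain $E$.*

*Proof.* By Zorn's lemma, we may suppose that $M$ is maximal among the monotone subsets of $E\times K$. Fix $x\in E$. For a finitely supported probability $\alpha=(\alpha_i)$ on points $(s_i,s_i^*)\in M$, and for $x^*\in K$, put
$$\varphi(\alpha,x^*):=\sum_i\alpha_i\langle s_i-x,s_i^*-x^*\rangle.$$
At $x^*=\sum\alpha_is_i^*$ this equals $\sum_{i<j}\alpha_i\alpha_j\langle s_i-s_j,s_i^*-s_j^*\rangle\ge0$. By Theorem 1, some $(x,x^*)\in E\times K$ is monotonically related to $M$, and so belongs to $M$. Thus $M$ has domain $E$.

Now let $(x,x^*)\in E\times E^*$ be monotonically related to $M$. Testing against a point $(x+h,y^*)\in M$ gives $\langle h,x^*\rangle\le\max\langle h,K\rangle$ for every $h\in E$. Hence $x^*\in K$, and so $(x,x^*)\in M$. $\square$

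By a *monotone map* we mean a single valued, everywhere defined monotone operator. For such a map $s$, put
$$I_s(x,y):=\int_0^1\langle y-x,\,s(x+t(y-x))\rangle\,dt.$$

**Lemma 3.** *If $s\colon E\to K$ is a monotone map, then $I_s$ is continuous on $E\times E$. If $\dim E<\infty$, then $s$ is continuous almost everywhere.*

*Proof.* For $t>0$, monotonicity at the points $x+th$ and $y$ gives
$$\langle h,s(y)\rangle\le\langle h,s(x+th)\rangle+t^{-1}\|x-y\|\operatorname{diam}K.$$
Apply this to $h$ and to $-h$. It follows that $\langle h,s(\cdot)\rangle$ is continuous at $x$ whenever the nondecreasing function $t\mapsto\langle h,s(x+th)\rangle$ is continuous at $0$. So the discontinuity set of $\langle h,s(\cdot)\rangle$, which is a Borel set, meets every line parallel to $h$ in a countable set. The two assertions now follow from dominated convergence and Fubini's theorem, respectively. $\square$

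**Definition 4.** A convex function $f$ *dominates* a monotone map $s$ on a convex set $C$ if, for all $x\in C$ and $h\in E$, the function
$$t\mapsto f(x+th)-I_s(x,x+th)\tag{4.1}$$
is convex on $\{t:x+th\in C\}$. When $C=E$ we do not mention $C$.

Domination is preserved when $f$ and $I_s$ pass to pointwise limits. Since $I_s$ is additive along lines, it suffices to check, whenever $x,x+h\in C$, that (4.1) lies below its chord on $[0,1]$.

**Lemma 5.** *Let $S$ be maximal monotone with bounded range, let $s$ be a selection of $S$, and let $f\colon E\to\mathbb R$ be continuous and convex. Then $f$ dominates $s$ if and only if $S+T=\partial f$ for some maximal monotone $T$.*

*Proof.* Suppose that $S+T=\partial f$. Then $D(T)=E$. If $\tilde s$ is a selection of $T$, then $s+\tilde s$ is a selection of $\partial f$. So (4.1) equals $f(x)+I_{\tilde s}(x,x+th)$, which is convex in $t$.

For the converse, observe first that
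$$\max\langle h,Sx\rangle=\lim_{t\downarrow0}\langle h,s(x+th)\rangle.\tag{5.1}$$
Here "$\le$" is monotonicity, and "$\ge$" holds because every weak\* cluster point of $s(x+th)$ as $t\downarrow0$ belongs to $Sx$. Suppose that $f$ dominates $s$, and put
$$\tau(x,h):=f'(x;h)-\max\langle h,Sx\rangle.$$
This is the right derivative at $0$ of the convex function (4.1). It is therefore an infimum of difference quotients, and by Lemma 3 it is upper semicontinuous in $x$. Convexity also gives
$$\tau(x,h)+\tau(x,-h)\ge0,\qquad \tau(x,h)\le-\tau(x+th,-h)\quad(t>0).\tag{5.2}$$

We claim that $\tau(x,\cdot)$ is sublinear. Let $F$ be a finite dimensional subspace containing $x$, and let $F_0$ be the dense set of points of $F$ at which $f|_F$ is differentiable. If $y\in F_0$, the first inequality in (5.2) forces $\max\langle\cdot,Sy\rangle$ to be linear on $F$. Hence $\tau(y,\cdot)$ is linear on $F$. For $h\in F$ and $t>0$, upper semicontinuity and (5.2) give
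$$\liminf_{F_0\ni y\to x+th}\tau(y,h)=-\limsup_{F_0\ni y\to x+th}\tau(y,-h)\ge-\tau(x+th,-h)\ge\tau(x,h).$$
Letting $t\downarrow0$ and using upper semicontinuity again, we obtain
$$\tau(x,h)=\limsup_{F_0\ni y\to x}\tau(y,h)\qquad(h\in F).$$
The right side is sublinear in $h$, which proves the claim.

Define $Tx:=\{x^*\in E^*:x^*\le\tau(x,\cdot)\}$. Since $\tau(x,\cdot)$ is sublinear and bounded by a multiple of the norm, it is the support function of $Tx$. The weak\* compact convex sets $Sx+Tx$ and $\partial f(x)$ therefore have the same support function, and so are equal. The second inequality in (5.2), with $t=1$, shows that $T$ is monotone.

If $T'$ is a monotone extension of $T$, then $S+T'$ is a monotone extension of the maximal monotone operator $\partial f$. Thus $Sx+T'x\subset\partial f(x)$, which gives $T'x\subset Tx$. Hence $T$ is maximal. $\square$

By Lemmas 2 and 5, *$K\prec\Omega$ if and only if every monotone map $E\to K$ is dominated by a convex function with slopes in $\Omega$.* We next prove a uniform boundedness principle.

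**Lemma 6.** *Every maximal monotone operator with range in $K$ is a summand if and only if $\lambda(K)<\infty$.*

*Proof.* Only one implication needs proof. Suppose that $\lambda(K)=\infty$. For $j\ge1$, choose a monotone map $s_j\colon E\to K$ that is dominated by no $4^j$-Lipschitz convex function. There is $m_j>0$ such that no $4^j$-Lipschitz convex function on the ball $\{\|x\|\le m_j\}$ dominates $s_j$ there. Otherwise we could normalize such functions to vanish at $0$ and take a pointwise cluster point as the radius tends to infinity.

The formula $s(x):=\sum_j2^{-j}s_j(jm_jx)$ defines a monotone map into $K$. Extend it to $S$ by Lemma 2. If $S$ were a summand, some continuous convex $f$ would dominate $s$, and hence each term of the series. Let $f$ be $L$-Lipschitz on $\{\|x\|\le\delta\}$. Then
$$x\mapsto 2^jjm_j\,f\big(x/(jm_j)\big)$$
is $2^jL$-Lipschitz and dominates $s_j$ on $\{\|x\|\le jm_j\delta\}$. For large $j$ this is a contradiction. $\square$

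## THE DIVERGENCE CONDITION

Until Theorem 13 we take $E=E^*=\mathbb R^n$. We write $\rho_\eta$ for a smooth probability density supported in the ball of radius $\eta$ about $0$.

**Definition 7.** We consider three conditions on the pair $(K,\Omega)$.

(7.1) Every monotone map $\mathbb R^n\to K$ is dominated by a convex function with slopes in $\Omega$.

(7.2) There is a compact convex set $A\subset\Omega$, whose affine hull is a translate of that of $K$, such that $\operatorname{vol}(A+tK)\le e^t\operatorname{vol}A$ for all $t\ge0$.

(7.3) If $Y$ is a $C^\infty$ map from an open neighborhood of $\Omega$ into $K$, then $\min_\Omega\operatorname{div}Y\le1$.

In (7.2), $\operatorname{vol}$ is Lebesgue measure of dimension $\dim K$, so that $\operatorname{vol}A>0$. None of the conditions is affected by translating $K$. All three hold if $K$ is a point, with the convention that a point has zero dimensional volume $1$.

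Fix a continuous monotone map $s\colon\mathbb R^n\to K$ and a number $c>1$. Call a Lipschitz function $v$ a *subsolution* on an open set $O$ if $\operatorname{div}s(\nabla v)\ge c$ on $O$ in the sense of distributions. This is a local property. It means that
$$-\int\langle s(\nabla v),\nabla\psi\rangle\ge c\int\psi$$
for every Lipschitz $\psi\ge0$ with compact support in $O$.

**Lemma 8.** *If $v$ and $w$ are subsolutions on $O$, then so is $v\vee w$.*

*Proof.* Let $\psi$ be as above. Let $\theta_k$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/k,\infty)$, and write $\theta:=\theta_k(v-w)$. Test $v$ with $\theta\psi$ and $w$ with $(1-\theta)\psi$, and add. We obtain
$$-\int\langle\theta s(\nabla v)+(1-\theta)s(\nabla w),\nabla\psi\rangle\ge c\int\psi+\int\psi\,\theta_k'(v-w)\langle s(\nabla v)-s(\nabla w),\nabla v-\nabla w\rangle.$$
The last integral is nonnegative because $s$ is monotone. Discard it and let $k\to\infty$. The result follows, since $\nabla(v\vee w)$ equals $\nabla v$ almost everywhere on $\{v>w\}$ and $\nabla w$ almost everywhere on $\{v\le w\}$. $\square$

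**Lemma 9.** *(7.3) implies (7.1).*

*Proof.* Suppose first that $s$ is continuous. Fix $c>1$, $\delta>0$ and $m>0$, and put $U:=\{p:\operatorname{dist}(p,\Omega)<\delta\}$. There is no subsolution $v$ on all of $U$. For if there were, $s(\nabla v)*\rho_{\delta/2}$ would be a smooth $K$-valued field near $\Omega$ with divergence at least $c$.

Let $\mathcal V$ be the set of $m$-Lipschitz functions $v\colon U\to[0,\infty)$ that are subsolutions on $\{v>0\}$. Then $0\in\mathcal V$, and Lemma 8 shows that $\mathcal V$ is closed under finite maxima. Every member of $\mathcal V$ has a zero, and so is bounded by $m\operatorname{diam}U$. Thus $\bar v:=\sup\mathcal V$ is bounded. Since $\mathcal V$ is directed and equi-Lipschitz and $U$ is totally bounded, $\bar v$ is a uniform limit of members of $\mathcal V$. Define
$$f(x):=\sup_{p\in U}\big[\langle x,p\rangle-\bar v(p)\big].$$
This convex function has slopes in $\overline U$. We shall prove that
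$$cf\text{ dominates }s\text{ on }\{|x|\le m\}.\tag{9.1}$$

Let $|x|,|x+h|\le m$ with $h\ne0$. Let $\gamma\colon[0,1]\to\mathbb R$ differ from $t\mapsto c^{-1}I_s(x,x+th)$ by an affine function, and satisfy $\gamma(0)=f(x)$ and $\gamma(1)=f(x+h)$. Then $\gamma$ is convex and $C^1$. Put
$$w(p):=\max_{0\le t\le1}\big[\langle x+th,p\rangle-\gamma(t)\big],\qquad O:=\{p:\gamma'(0)<\langle h,p\rangle<\gamma'(1)\}.$$
The function $w$ is $m$-Lipschitz. Outside $O$ the maximum is attained at $t=0$ or $t=1$, so
$$w\le\bar v\quad\text{on }U\setminus O.\tag{9.2}$$

For almost every $p\in O$, the maximizer $t$ is unique, depends only on $\langle h,p\rangle$, and satisfies $\gamma'(t)=\langle h,p\rangle$ and $\nabla w(p)=x+th$. Hence $s(\nabla w(p))$ depends only on $\langle h,p\rangle$, and
$$\langle h,s(\nabla w(p))\rangle=c\langle h,p\rangle+\text{const}.$$
The component of $s(\nabla w)$ orthogonal to $h$ thus has distributional divergence $0$, and the component along $h$ has divergence $c$. So $w$ is a subsolution on $O$.

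Given $\eta>0$, choose $v\in\mathcal V$ with $v>\bar v-\eta$, and put $v_1:=v\vee(w-\eta)$. We check that $v_1$ is a subsolution near each $p\in U$ with $v_1(p)>0$.

- If $p\notin O$, then $v_1=v$ near $p$, by (9.2).
- If $p\in O$ and $v(p)=0$, then $v_1=w-\eta$ near $p$.
- If $p\in O$ and $v(p)>0$, then Lemma 8 applies.

Therefore $v_1\in\mathcal V$, and $w-\eta\le\bar v$. Since $\eta$ is arbitrary,
$$\langle x+th,p\rangle-\bar v(p)\le\gamma(t)\qquad(p\in U,\ 0\le t\le1).$$
That is, $f(x+th)\le\gamma(t)$. This is the chord inequality needed for (9.1).

Now subtract $f(0)$, and let $c\downarrow1$, $\delta\downarrow0$ and $m\to\infty$. The Arzelà–Ascoli theorem gives a convex function with slopes in $\Omega$ that dominates $s$.

For a general monotone map $s$ into $K$, the maps $s*\rho_\eta$ are continuous, monotone and $K$-valued. By Lemma 3 and Fubini's theorem, $I_{s*\rho_\eta}\to I_s$ pointwise. A second application of the Arzelà–Ascoli theorem finishes the proof. $\square$

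## THE VOLUME CONDITION

To show that (7.1) implies (7.2), we must construct monotone maps that are hard to dominate. For a smooth vector field $V$ on $\mathbb R^d$, let $e(V)$ be the symmetric part of $DV$. Thus $V$ is monotone exactly when $e(V)\ge0$. We write $|M|^2:=\operatorname{tr}(M^{\mathsf T}M)$ for matrices, and $M>0$ means that $M$ is symmetric and positive definite.

**Lemma 10.** *Let $M>0$, let $U\subset\mathbb R^d$ be nonempty, bounded and open, and let $0<\theta<1$. There is $V\in C_c^\infty(U,\mathbb R^d)$ such that*
$$\operatorname{div}V=0,\qquad M+e(V)>0\ \text{ everywhere},\tag{10.1}$$
*and $\int_U|M+e(V)|^2\ge\theta(\operatorname{tr}M)^2\operatorname{vol}U$.*

*Proof.* If $d=1$, take $V=0$. Let $d\ge2$. For $V\in C_c^\infty(U,\mathbb R^d)$ satisfying (10.1), put $N:=M+e(V)$ and $J(V):=\int_U|N|^2$. Since $N>0$ and $\operatorname{tr}N=\operatorname{tr}M$, the supremum $J^*$ of $J$ is finite. Let $\mu_1\ge\mu_2$ be the two largest eigenvalues of $N$. We shall prove that
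$$J^*\ge J(V)+\frac1{16}\int_U\mu_2^2.\tag{10.2}$$
This suffices. Along a maximizing sequence it gives $\mu_2\to0$ in $L^2(U)$. Since $0\le\operatorname{tr}M-\mu_1\le(d-1)\mu_2$ and $|N|\ge\mu_1$, it follows that $J^*\ge(\operatorname{tr}M)^2\operatorname{vol}U$.

Choose finitely many disjoint open cubes $U_j\subset U$, with centers $y_j$, such that $N\ge\frac34N(y_j)$ on $U_j$ and
$$\sum_j\mu_2(y_j)^2\operatorname{vol}U_j\ge\frac12\int_U\mu_2^2.$$
Fix $j$. Let $u_1,u_2$ be orthonormal eigenvectors of $N(y_j)$ for its two largest eigenvalues, and put $a:=(u_1+u_2)/\sqrt2$ and $b:=(u_1-u_2)/\sqrt2$. Choose $\zeta\in C_c^\infty(U_j,[0,1])$ with $\int\zeta^2\ge\frac12\operatorname{vol}U_j$. For large $k$, set
$$\psi(y):=k^{-2}\mu_2(y_j)\zeta(y)\cos(k\langle a,y\rangle),\qquad V_j:=(\partial_a\psi)\,b-(\partial_b\psi)\,a.$$
Then $\operatorname{div}V_j=0$ and, uniformly in $y$,
$$e(V_j)=-\tfrac12\mu_2(y_j)\,\zeta\cos(k\langle a,y\rangle)\,(u_1\otimes u_1-u_2\otimes u_2)+O(1/k).$$
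The main term is at least $-\frac12N(y_j)$. Hence $V+\sum_jV_j$ satisfies (10.1) for large $k$. As $k\to\infty$, $e(V_j)\to0$ weakly in $L^2$, while
$$\int|e(V_j)|^2\to\frac14\mu_2(y_j)^2\int\zeta^2\ge\frac18\mu_2(y_j)^2\operatorname{vol}U_j.$$
Expanding $J(V+\sum_jV_j)$ gives (10.2). $\square$

For symmetric matrices $P\ge0$ and $Q>0$, define
$$\Phi(P,Q):=\inf_{G>0}\operatorname{tr}(PG)\operatorname{tr}(QG^{-1}).$$
This is Alberti's variational expression for the transition probability, or fidelity [1]. We need only elementary facts about it. In each variable it is concave, nondecreasing and positively homogeneous. The last two properties make it continuous where $P,Q>0$. Moreover:

**Lemma 11.** *Let $P,Q,G>0$.*

(a) *$\Phi(P,Q)\ge\operatorname{tr}(PQ)$ and $\Phi(G^{-1}QG^{-1},Q)\ge(\operatorname{tr}QG^{-1})^2$.*

(b) *Let $U$ and $\theta$ be as in Lemma 10. There exist a vector field $W$ and a symmetric matrix field $Z$, both smooth with compact support in $U$, such that $P+Z>0$, $Q+e(W)>0$,*
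$$\int\operatorname{tr}(Z\,D^2g)=0\quad\text{for every smooth }g,\tag{11.1}$$
*and*
$$\int_U\operatorname{tr}\big[(P+Z)(Q+e(W))\big]\ge\theta\,\Phi(P,Q)\operatorname{vol}U.\tag{11.2}$$

*Proof.* (a) Let $X>0$. The trace of a product of two positive semidefinite matrices is at most the product of their traces. Applying this to $X^{1/2}PX^{1/2}$ and $X^{-1/2}QX^{-1/2}$ gives the first inequality. For the second, apply the Cauchy–Schwarz inequality to $X^{1/2}G^{-1}Q^{1/2}$ and $X^{-1/2}Q^{1/2}$.

(b) Let $C$ be the positive square root of $P^{-1/2}(P^{1/2}QP^{1/2})^{1/2}P^{-1/2}$. Then $C^2PC^2=Q$, so we may put $M:=CPC=C^{-1}QC^{-1}$. Using $C^2$ in the definition of $\Phi$ gives $\Phi(P,Q)\le(\operatorname{tr}M)^2$. Apply Lemma 10 to $M$ on $CU$, and set
$$W(y):=CV(Cy),\qquad Z(y):=C^{-1}e(V)(Cy)\,C^{-1}.$$
With $N(y):=M+e(V)(Cy)$, we have $P+Z=C^{-1}NC^{-1}$ and $Q+e(W)=CNC$. This gives positivity and (11.2). Finally, put $\tilde g:=g\circ C^{-1}$. The integral in (11.1) is a constant multiple of
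$$\int\sum_{i,j}\partial_jV_i\,\partial_i\partial_j\tilde g=\int(\operatorname{div}V)\,\Delta\tilde g=0.\qquad\square$$

**Lemma 12.** *(7.1) implies (7.2).*

*Proof.* After translating $K$ and choosing coordinates, we may suppose that $K$ is a convex body in $\mathbb R^d=\mathbb R^d\times\{0\}$, where $d\ge1$. Write the points of $\mathbb R^n$ as $(y,z)\in\mathbb R^d\times\mathbb R^{n-d}$. Let $\mathcal F$ be the set of convex functions with slopes in $\Omega$ that have the form
$$f(y,z)=g(y)+\langle z,b\rangle,\qquad g(0)=0.$$
This set is nonempty, convex, and compact for locally uniform convergence. We first show that
$$\text{every monotone map }s\colon\mathbb R^d\to K\text{ is dominated by }f(\cdot,0)\text{ for some }f\in\mathcal F.\tag{12.1}$$
By (7.1), the map $(y,z)\mapsto(s(y),0)$ is dominated by some $f_0$ with slopes in $\Omega$. Take $(a,b)\in\partial f_0(0)$ and put
$$f(y,z):=\inf_w\big[f_0(y,z+w)-\langle w,b\rangle\big].$$
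This function is finite and convex, has slopes in $\Omega$, and has the required form after subtraction of $f(0)$. The terms involving $s$ in the chord inequalities for $f_0$ do not depend on the $z$-coordinates. Taking infima over the $z$-coordinates of the two endpoints therefore gives (12.1).

We shall perturb the gradient of
$$u(y):=\log\int_Ke^{\langle y,k\rangle}\,dk.$$
The vector $\nabla u(y)\in K$ and the matrix $Q(y):=D^2u(y)>0$ are the mean and covariance of the probability density on $K$ proportional to $e^{\langle y,\cdot\rangle}$. Let $\kappa:=\operatorname{diam}K$. The density for $y'$ is at least $e^{-\kappa|y-y'|}$ times that for $y$. Since a variance is a minimum of mean square deviations,
$$Q(y')\ge e^{-\kappa|y-y'|}Q(y).\tag{12.2}$$

Let $\Sigma$ be the convex cone of smooth, compactly supported, symmetric matrix fields $\sigma$ on $\mathbb R^d$ each of whose values is positive definite or zero. For continuous $g$, put
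$$\Lambda(\sigma,g):=\int g\sum_{i,j}\partial_i\partial_j\sigma_{ij}.$$
When $g$ is smooth, this equals $\int\operatorname{tr}(\sigma D^2g)$. We claim that
$$\max_{f\in\mathcal F}\Lambda(\sigma,f(\cdot,0))\ge\int\Phi(\sigma,Q)\qquad(\sigma\in\Sigma).\tag{12.3}$$

Fix $\sigma\ne0$ and $\theta\in(0,1)$. Choose finitely many disjoint open cubes $U_j\subset\{\sigma\ne0\}$, with centers $y_j$, such that $\sigma\ge\theta\sigma(y_j)$ and $Q\ge\theta Q(y_j)$ on $U_j$, and
$$\sum_j\Phi(\sigma(y_j),Q(y_j))\operatorname{vol}U_j\ge\theta\int\Phi(\sigma,Q).$$
Apply Lemma 11(b) on $U_j$ to the matrices $\theta\sigma(y_j)$ and $\theta Q(y_j)$, obtaining $W_j$ and $Z_j$. Put
$$s:=\nabla u+\sum_jW_j,\qquad\tilde\sigma:=\sigma+\sum_jZ_j.$$
Then $e(s)\ge0$, $\tilde\sigma\ge0$ and
$$\int\operatorname{tr}(\tilde\sigma\,e(s))\ge\theta^4\int\Phi(\sigma,Q).$$
The monotone map $s$ takes its values in $K$, because for every $h\neq0$ and large $t$,
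$$\langle h,s(y)\rangle\le\langle h,s(y+th)\rangle=\langle h,\nabla u(y+th)\rangle\le\max\langle h,K\rangle.$$
Let $g=f(\cdot,0)$ dominate $s$, as in (12.1). Then $g*\rho_\eta$ dominates $s*\rho_\eta$, so $D^2(g*\rho_\eta)\ge e(s)*\rho_\eta$. By (11.1),
$$\Lambda(\sigma,g*\rho_\eta)=\int\operatorname{tr}\big[\tilde\sigma\,D^2(g*\rho_\eta)\big]\ge\int\operatorname{tr}\big[\tilde\sigma\,(e(s)*\rho_\eta)\big].$$
Letting $\eta\to0$ gives $\Lambda(\sigma,g)\ge\theta^4\int\Phi(\sigma,Q)$. Since $\theta$ is arbitrary, (12.3) follows.

The expression $\Lambda(\sigma,f(\cdot,0))-\int\Phi(\sigma,Q)$ is convex in $\sigma$, and affine and continuous in $f$. By Theorem 1 there is a *single* function $f(y,z)=g(y)+\langle z,b\rangle$ in $\mathcal F$ such that
$$\Lambda(\sigma,g)\ge\int\Phi(\sigma,Q)\qquad\text{for all }\sigma\in\Sigma.$$
Put $g_\eta:=g*\rho_\eta$ and $G:=D^2g_\eta$. Taking $\sigma:=\rho_\eta(y-\cdot)P$ and using (12.2), we get
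$$\operatorname{tr}(PG(y))\ge e^{-\kappa\eta}\,\Phi(P,Q(y))\qquad(P>0).$$
The first inequality of Lemma 11(a) shows that $G\ge e^{-\kappa\eta}Q>0$. The second, with $P:=G^{-1}QG^{-1}$, then gives
$$\operatorname{tr}(QG^{-1})\le e^{\kappa\eta}\quad\text{on }\mathbb R^d.\tag{12.4}$$

We now use a standard fact ([16], Theorems 13.3 and 26.5). If $\phi$ is a smooth Lipschitz function on $\mathbb R^d$ with $D^2\phi>0$, then $\nabla\phi$ is a diffeomorphism onto the interior of the compact convex set with support function $y\mapsto\lim_{r\to\infty}\phi(ry)/r$.

Let $A$ be the compact convex set with support function $\lim g(ry)/r$. Then $A\times\{b\}\subset\Omega$, since $f$ has slopes in $\Omega$. Since $g_\eta-g$ is bounded, the set associated with $\phi=g_\eta+tu$ is $A+tK$ for every $t\ge0$. In particular, $A$ has interior points. By (12.4),
$$\operatorname{vol}(A+tK)=\int\det(G+tQ)\le\int e^{t\operatorname{tr}(QG^{-1})}\det G\le\exp(te^{\kappa\eta})\operatorname{vol}A.$$
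Letting $\eta\to0$ proves (7.2) for the set $A\times\{b\}$. $\square$

We return to a general Banach space $E$. The conditions of Definition 7 make sense for $(K_F,\Omega_F)$ after any choice of dual bases in $F$ and $F^*$, and do not depend on that choice.

**Theorem 13.** *Let $K,\Omega\subset E^*$ be nonempty, weak\* compact and convex. Let $\mathcal E$ be an upward directed family of finite dimensional subspaces of $E$ with dense union. The following are equivalent.*

(a) *$K\prec\Omega$.*

(b) *For every $F\in\mathcal E$, the pair $(K_F,\Omega_F)$ satisfies the volume condition (7.2).*

(c) *For every $F\in\mathcal E$, the pair $(K_F,\Omega_F)$ satisfies the divergence condition (7.3).*

*Proof.* (a)$\Rightarrow$(b). Let $s_F\colon F\to K_F$ be a monotone map. For each $x\in F$, choose an extension of $s_F(x)$ that belongs to $K$. This gives a monotone subset of $E\times K$, which extends by Lemma 2 to a monotone map $s\colon E\to K$. Some convex $f$ with slopes in $\Omega$ dominates $s$, and then $f|_F$ dominates $s_F$. Thus (7.1) holds, and Lemma 12 applies.

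(b)$\Rightarrow$(c). Let $A$ be as in (7.2) and $Y$ as in (7.3). For small $t>0$, the map $p\mapsto p+tY(p)$ sends $A$ injectively into $A+tK_F$. The range of $DY$ lies in the subspace parallel to $A$, so the Jacobian of this map along $A$ is $1+t\operatorname{div}Y+O(t^2)$. Comparing first order terms in (7.2) gives $\int_A\operatorname{div}Y\le\operatorname{vol}A$.

(c)$\Rightarrow$(a). Let $s\colon E\to K$ be a monotone map. By Lemma 9, for each $F\in\mathcal E$ there is a convex $f_F$ on $F$, with $f_F(0)=0$ and slopes in $\Omega_F$, that dominates $x\mapsto s(x)|_F$. By Tychonoff's theorem, a subnet converges pointwise on $\bigcup\mathcal E$. The limit is Lipschitz, and extends to a convex function on $E$ with slopes in $\Omega$. By Lemma 3, this function dominates $s$. $\square$

*Remark 14.* The proof of (b)$\Rightarrow$(c) uses only the derivative
$$P_K(A):=\frac{d}{dt}\Big|_{t=0+}\operatorname{vol}(A+tK),$$
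which is the anisotropic perimeter of $A$. So, for convex bodies in $\mathbb R^n$, the infimum of the numbers $c>0$ with $K\prec c\Omega$ is the Cheeger constant $\inf P_K(A)/\operatorname{vol}A$, taken over convex bodies $A\subset\Omega$. For $\Omega=K$ it equals $n$, by Minkowski's inequality. The equivalence of a perimeter bound with a divergence condition is a continuous max-flow min-cut theorem of the kind studied by Strang [18]. What Theorem 13 adds is their equivalence with (a).

The quantity $\operatorname{tr}(QG^{-1})$ in (12.4) is the divergence of the $K$-valued field $\nabla u\circ(\nabla g_\eta)^{-1}$. It is a real analogue of the expression in Donaldson's $J$-equation [10], which suggested its use here.

## METRIC ENTROPY

The flow of a field with large divergence expands volume quickly. If the field takes its values in a set of small entropy, however, its trajectories can be kept in a fixed ball by translations drawn from a short list. The next lemma compares the two rates.

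**Lemma 15.** *Let $X$ be a finite dimensional normed space, and let $K\subset X$ be nonempty, compact and convex. For $k\ge0$, suppose that $K$ is covered by $N_k$ closed balls of radius $\varepsilon_k$, where $N_0=1$. Let $0<t_1\le t_2\le\cdots\to\infty$, with each $t_{k+1}/t_k$ an integer. Suppose that*
$$\sum_{k\ge1}\frac{\log N_k}{t_k}\le1\qquad\text{and}\qquad L_0:=\sum_{k\ge1}t_k\varepsilon_{k-1}<L.\tag{15.1}$$
*Then $K$ and the ball $\Omega:=\{\|p\|\le L\}$ satisfy (7.3).*

*Proof.* Translate $K$ so that $\|y\|\le\varepsilon_0$ on $K$. For $k\ge1$, choose $\pi_k\colon K\to X$, with at most $N_k$ values, such that $\|\pi_k(y)-y\|\le\varepsilon_k$. Suppose that $Y$ is as in (7.3) and that $\operatorname{div}Y\ge c>1$ on $\Omega$.

Call an interval $[jt_k,(j+1)t_k)$, where $j\ge0$ is an integer, a *$k$-block*. A nonnegative multiple $t$ of $t_1$ has a unique expansion $t=\sum n_kt_k$ with integers $0\le n_k<t_{k+1}/t_k$. Placing the longer blocks first, we obtain a partition of $[0,t)$ into families $\mathcal P_k(t)$, where $\mathcal P_k(t)$ consists of $n_k$ $k$-blocks.

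Let $\|p_0\|<L-L_0$. We construct a path $p(\cdot)$ on the successive intervals $[t,t+t_1)$, where $t=0,t_1,2t_1,\dots$. Suppose that it has been defined on $[0,t)$. For a block $I\subset[0,t)$, let $y_I$ be the mean of $Y(p(\cdot))$ over $I$. Since $K$ is convex, $y_I\in K$. Put
$$q(t):=\sum_k\sum_{I\in\mathcal P_k(t)}t_k\,\pi_k(y_I),$$
and continue the path by solving
$$p(\tau)=p_0+\int_0^\tau Y(p(r))\,dr-q(t)\qquad(t\le\tau<t+t_1).$$
As long as this solution exists,
$$\|p(\tau)\|\le\|p_0\|+t_1\varepsilon_0+\sum_{k\ge1}n_kt_k\varepsilon_k\le\|p_0\|+L_0<L.$$
So the path exists for all time and stays in a compact subset of $\operatorname{int}\Omega$. It follows the flow of $Y$, except for a jump of $q(t-t_1)-q(t)$ at each positive multiple $t$ of $t_1$.

Fix such a multiple $t$. The jumps up to and including time $t$ are determined by the values $\pi_k(y_I)$ for all $k$ and all $k$-blocks $I\subset[0,t)$. As $p_0$ varies, the number of sequences of jumps that occur is therefore at most
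$$\prod_kN_k^{\lfloor t/t_k\rfloor}\le e^t.$$

For a fixed sequence of jumps, let $O$ be the open set of initial points from which the flow, interrupted by those jumps, stays in $\operatorname{int}\Omega$ up to time $t$. The map sending an initial point to its position at time $t$ is a composition of flow maps and translations. It maps $O$ injectively into $\Omega$, and by Liouville's formula its Jacobian is at least $e^{ct}$. Hence $\operatorname{vol}O\le e^{-ct}\operatorname{vol}\Omega$, where volume is now Lebesgue measure on $X$.

At most $e^t$ of these sets cover the ball $\{\|p_0\|<L-L_0\}$. So this ball has volume at most $e^{(1-c)t}\operatorname{vol}\Omega$. Letting $t\to\infty$ gives a contradiction. $\square$

For nonempty $C\subset E^*$, write $\mathcal J(C):=\int_0^\infty\sqrt{H(C,\varepsilon)/\varepsilon}\,d\varepsilon$.

**Theorem 16.** *Let $E$ be a real Banach space, and let $K\subset E^*$ be nonempty, weak\* compact and convex. Then*
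$$\tfrac12\sup_{\varepsilon>0}\varepsilon H(K,\varepsilon)\le\lambda(K)\le12\,\mathcal J(K)^2.$$
*In particular, if $\varepsilon H(K,\varepsilon)$ is not bounded, then some maximal monotone operator with range in $K$ is not a summand.*

*Proof.* Suppose that $K\prec LB^*$. Let $k_1,\dots,k_N\in K$ have mutual distances greater than $\varepsilon$. Choose a finite dimensional subspace $F$ on which their restrictions have the same property. By Theorem 13, there is a set $A$ as in (7.2), of diameter at most $2L$. With $t:=2L/\varepsilon$, the sets $A+tk_i|_F$ are disjoint subsets of $A+tK_F$. Hence $N\le e^{2L/\varepsilon}$. The balls of radius $\varepsilon$ about a maximal family of such points cover $K$, so $\varepsilon H(K,\varepsilon)\le2L$. This proves the first inequality, and the last assertion follows from Lemma 6.

For the second inequality, we may suppose that $\mathcal J(K)<\infty$ and that $K$ is not a point. Choose $\varepsilon_0$ with $H(K,\varepsilon_0)=0<H(K,\varepsilon_0/2)$, and put
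$$\varepsilon_k:=2^{-k}\varepsilon_0,\qquad H_k:=H(K,\varepsilon_k),\qquad\beta:=\sum_{k\ge1}\sqrt{\varepsilon_kH_k}.$$
Integrating over the intervals $[\varepsilon_k/2,\varepsilon_k]$ gives $(2-\sqrt2)\beta\le\mathcal J(K)$.

Let $t_k$ be the least integral power of $2$ that is at least $\beta\sqrt{H_k/\varepsilon_k}$. These numbers are nondecreasing and tend to infinity. Moreover,
$$\sum_{k\ge1}\frac{H_k}{t_k}\le1\qquad\text{and}\qquad\sum_{k\ge1}t_k\varepsilon_{k-1}\le4\beta^2\le12\,\mathcal J(K)^2.$$
Restriction to a finite dimensional subspace $F$ does not increase covering numbers, and it maps $B^*$ onto the unit ball of $F^*$. By Lemma 15 and Theorem 13, $K\prec LB^*$ for every $L>12\,\mathcal J(K)^2$. $\square$

For an individual operator there is no need to pass to the convex hull of the range.

**Corollary 17.** *Let $S$ be a maximal monotone operator on a real Banach space, with $\mathcal J(R(S))<\infty$. Then $S+T=\partial f$ for some maximal monotone $T$ and some Lipschitz convex $f$. This applies whenever $H(R(S),\varepsilon)=O(\varepsilon^{-\alpha})$ as $\varepsilon\to0$, for some $\alpha<1$.*

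*Proof.* The norm closure $C$ of $R(S)$ is compact and has the same covering numbers as $R(S)$. By Theorem 16, it suffices to show that $C$ is convex.

By Lemma 2, $D(S)=E$. Let $F$ be a finite dimensional subspace, and put $S_Fx:=(Sx)|_F$ for $x\in F$. If $(x,p)\in F\times F^*$ is monotonically related to $S_F$, then (5.1) gives $\langle h,p\rangle\le\max\langle h,Sx\rangle$ for all $h\in F$, so $p\in S_Fx$. Thus $S_F$ is maximal monotone. By Minty's theorem [14], applied to its inverse, the closure $C_F$ of its range is convex.

Since $F$ is arbitrary, every convex combination of points of $C$ lies in the weak\* closure of $C$. That closure is $C$, because $C$ is compact. $\square$

On a separable space, the points at which a monotone operator is multivalued can be covered by countably many Lipschitz hypersurfaces (Zajíček [20]; see Veselý [19] for refinements). For the points at which a continuous convex function is not Gâteaux differentiable, countably many *d.c. hypersurfaces* suffice [21]. These are graphs, over closed hyperplanes, of differences of two continuous convex functions.

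**Corollary 18.** *Let $E$ be separable, and let $S$ be monotone with $R(S)\subset K$, where $\lambda(K)<\infty$. Then the set of points at which $S$ is multivalued can be covered by countably many d.c. hypersurfaces.*

*Proof.* Extend $S$ by Lemma 2, and take $T$ and $f$ as in (0.1). Wherever $S$ is multivalued, so is $\partial f$. Now apply [21]. $\square$

## ELLIPSOIDS AND BOXES

Theorem 13 also decides cases that lie between the two bounds of Theorem 16. Let $1<p\le\infty$ and $1\le q<\infty$, and let $p'$ and $q'$ be the conjugate exponents. Take $E:=\ell_{q'}$ if $q>1$ and $E:=c_0$ if $q=1$, so that $E^*=\ell_q$. Given numbers $a_i>0$, put
$$K_a:=\{(a_iy_i):\|y\|_p\le1\},\qquad\frac1r:=\frac1{p'}+\frac1q.$$
We assume that $K_a$ is a bounded subset of $\ell_q$. It is then weak\* compact, being closed under coordinatewise convergence.

**Theorem 19.** *There is a finite constant $c_p$, depending only on $p$, such that*
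$$\frac14\Big(\sum_ia_i^r\Big)^{1/r}\le\lambda(K_a)\le c_p\Big(\sum_ia_i^r\Big)^{1/r}.$$
*Thus every maximal monotone operator with range in $K_a$ is a summand if and only if $\sum a_i^r<\infty$.*

*Proof.* We apply Theorem 13(c) with $\Omega=LB^*$ and with $F$ the span of the first $n$ unit vectors. Put $\alpha:=(\sum_{i\le n}a_i^r)^{1/r}$ and $w_i:=(a_i/\alpha)^r$. Then $\sum_{i\le n}w_i=1$ and $a_i=\alpha w_i^{1/p'+1/q}$.

The field
$$Y_i(z):=a_iw_i^{1/p}\tanh\frac{z_i}{2Lw_i^{1/q}}\qquad(i\le n)$$
takes its values in $(K_a)_F$. Since $\tanh't\ge1-|t|$, Hölder's inequality gives, for $\|z\|_q\le L$,
$$\operatorname{div}Y(z)\ge\frac\alpha{2L}\Big(1-\frac1{2L}\sum_{i\le n}w_i^{1-1/q}|z_i|\Big)\ge\frac\alpha{4L}.$$
So $K_a\prec LB^*$ forces $L\ge\alpha/4$ for every $n$. This proves the lower bound.

For the upper bound, let $\xi_1,\dots,\xi_n$ be independent random variables with density $\rho$ proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$. Put $\beta_i:=(\rho'/\rho)(\xi_i)$ and $c_p:=(\mathbb E|\beta_1|^{p'})^{1/p'}<\infty$. The random point $z:=(Lw_i^{1/q}\xi_i)$ lies in $\Omega_F$. For any $Y$ as in (7.3), integration by parts and the inequalities of Hölder and Jensen give
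$$\mathbb E\operatorname{div}Y(z)=-\mathbb E\sum_{i\le n}\frac{Y_i(z)\beta_i}{Lw_i^{1/q}}\le\frac\alpha L\,\mathbb E\Big(\sum_{i\le n}w_i|\beta_i|^{p'}\Big)^{1/p'}\le\frac{c_p\alpha}L.$$
Hence (7.3) holds whenever $L\ge c_p\alpha$. The last assertion follows from Lemma 6. $\square$

In $\ell_2$, the choice $p=2$ gives the trace class condition $\sum a_i<\infty$ for ellipsoids. The choice $p=\infty$ gives $\sum a_i^{2/3}<\infty$ for the box $\prod[-a_i,a_i]$. For example, let $m>0$. The maximal monotone operators on $L^2(\mathbb T^d)$ with range in the unit ball of the Sobolev space $H^m(\mathbb T^d)$ are all summands exactly when $m>d$.

*Remark 20.* Let $(a_i)$ be nonincreasing, and put $e_n:=\inf\{\varepsilon:H(K_a,\varepsilon)\le(n-1)\log2\}$. For our exponents, a theorem of Carl [5] states that $(e_n)$ belongs to the Lorentz space $\ell_{1,t}$ if and only if $(a_i)\in\ell_{r,t}$, where $0<t\le\infty$. Taking $t=r$, Theorem 19 becomes
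$$\lambda(K_a)<\infty\iff\sum_n\frac{(ne_n)^r}{n}<\infty.$$
As $p$ and $q$ vary, $r$ takes every value in $[\frac12,\infty)$.

For boxes in $\ell_1$ we have $r=\frac12$. The series is then $\sum\sqrt{e_n/n}$, which converges exactly when $\mathcal J(K_a)<\infty$, because $H(K_a,\varepsilon)$ is comparable to $\#\{n:e_n>\varepsilon\}$ for almost every $\varepsilon$. For these sets, the sufficient condition in Theorem 16 is therefore also necessary. The necessary condition $\sup_n ne_n<\infty$ is the endpoint $r=\infty$ of the same scale.

Finally, take $p=q=2$ and $a_i=1/i$. Carl's theorem with $t=\infty$ gives $H(K_a,\varepsilon)=O(1/\varepsilon)$, while $\lambda(K_a)=\infty$. So Corollary 17 fails for $\alpha=1$, even in Hilbert space.
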